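\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathcal{R}_m}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\LS}{\mathcal{L}_{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}

\title{Resolution-Free Rademacher Complexity\\ of Fourier Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier neural operators (FNOs) learn maps between function spaces from samples given on a grid. Kim and Kang bounded their Rademacher complexity by group norms of the weights, but that bound does not decrease with the sample size $m$, and it grows with the resolution $N$ and with the number of modes. We prove a bound of order $m^{-1/2}$ that depends on neither the resolution nor the frequency cutoff. It holds for every Lipschitz activation vanishing at zero and needs no smoothness of the data. For the class of Kim and Kang with convolutional layers and $(p,q)$-norms, it improves their estimate by the factor $(Nm)^{-\min\{1/2,1/p\}}$, up to the square root of the depth $D$ and logarithms, and this factor is optimal. The bound also covers a much larger class, in which Fourier weights enter the product over layers through their largest modulus and an effective number of modes $s$ enters only additively. For ReLU, the complexity of this class is $O(\sqrt{Ds\log(D+1)/m})$. We give a lower bound of order $\sqrt{Ds/m}$ when $s$ exceeds a fixed power of $D$, and this is the exact order for real Fourier weights. The width does not appear for ReLU. For general activations it appears through the square root of an iterated logarithm, which we show to be necessary.
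\end{abstract}

\section{Introduction}

Operator learning approximates the solution map of a partial differential equation from examples. The Fourier neural operator (FNO) of \citet{Li21} is among its most widely used models, and its approximation properties are well studied \citep{Kov21}. The weights of an FNO are not tied to a grid, so one expects its generalization error to be insensitive to the grid as well. In this paper we prove this under norm constraints on the weights, at the optimal rate in the sample size.

The first norm-based estimate is due to \citet{KK}. They bound the Rademacher complexity by the largest possible size of the output, and the result is of order one in the sample size $m$. \citet{Ben24} obtained a discretization-independent rate $m^{-1/(\hat d+1)}$, where $\hat d$ is the doubling dimension of the product of the domain with itself. Metric entropy estimates \citep{Kov24,Cha26} count parameters, so they grow polynomially with the width and the frequency cutoff. Statistical errors that do not depend on the cutoff are known for a single linear Fourier layer \citep{Sub24} and for Picard-type models whose Fourier kernels are fixed in advance \citep{Tan26}. We know of no earlier bound for deep FNOs with trained kernels that has the rate $m^{-1/2}$ and is free of the resolution, the cutoff and the width.

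\subsection{Overview of FNOs}

An FNO first lifts the input function pointwise to $H$ channels. It then applies $D$ Fourier layers and projects the result pointwise to the output channels. A Fourier layer adds two linear maps and applies an activation function. The first map multiplies the Fourier coefficients in a set $K$ of modes by trainable weights. The second is pointwise in the standard model. Following \citet{KK}, we allow it to be a convolutional (CNN) layer or a fully connected (FCN) layer.

\subsection{PAC learning and norm-based bounds}

In PAC learning, the Rademacher complexity of a hypothesis class controls the gap between expected and training loss. For fully connected networks, group-norm bounds go back to \citet{Ney15}. \citet{Gol18} reduced the depth factor to $\sqrt D$ by removing layers inside an exponential moment, and \citet{BK19} developed this for path norms and Gaussian complexity. \citet{NN26} treat non-homogeneous activations through the rescaled functions $z\mapsto\sigma(\alpha z)/\alpha$. We use all of these ideas.

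Applied to an FNO written as one large network, such bounds depend polynomially on the number $N$ of grid points. For example, a pointwise layer has Frobenius norm of order $\sqrt N$. The same happens with the bound of \citet{Bar17} and with the width-free bound of \citet{Sha26}, whose rate is $m^{-1/4}$ up to logarithms. Bounds that use weight sharing concern classification and retain a dependence on the size of the network \citep{Led21,Beh22}, or are size-free for one hidden layer \citep{Var22,Beh24}.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, bounds the same vector-valued Rademacher complexity that \citet{KK} study. It uses a smaller capacity, has the rate $m^{-1/2}$, and contains neither $N$ nor $K$. Corollary~\ref{cor:cnn} and Theorem~\ref{thm:fcn} improve their two complexity theorems on their own hypothesis classes. Theorem~\ref{thm:gen} is the resulting generalization bound. Corollary~\ref{cor:lr} gives the rate $m^{-1/r}$ for Fourier weights that are only $r$-summable.

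The main new step is Lemma~\ref{lem:mult}. We use the Poisson kernel to write a Fourier multiplier as an average of multipliers with random phases. A change of measure then removes the supremum over all multipliers, at an additive cost that does not involve the number of frequencies.

Section~\ref{sec:lower} contains lower bounds in the sample size, the resolution, the depth, the effective number of modes, the width and the exponent $r$.

\section{Preliminary}

\noindent\textbf{Notation.}
Let $1\le p,q\le\infty$, let $p^*$ be the conjugate exponent of $p$, and put
\[
\nu=\max\{1/p^*-1/q,\,0\},\qquad \mu=\min\{1/2,\,1/p\}.
\]
For a weight tensor $X$, the group norm $\|X\|_{p,q}$ is the $\ell_q$ norm, over the output index, of the $\ell_p$ norms over all other indices. For a matrix with $n$ rows, H\"older's inequality gives
\begin{equation}\label{eq:norms}
\|X\|_{p^*\to p^*}\le\|X\|_{p,p^*}\le n^{\nu}\|X\|_{p,q},
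\end{equation}
where the left side is the operator norm on $\ell_{p^*}$. The activation $\sigma$ is $L$-Lipschitz with $L>0$ and $\sigma(0)=0$. The last condition is also used implicitly by \citet{KK}. ReLU, GELU and $\tanh$ are examples. We call $\sigma$ homogeneous if $\sigma(\alpha z)=\alpha\sigma(z)$ for all $\alpha>0$.

\medskip\noindent\textbf{Discretization of data.}
Functions are defined on the grid $G=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$, which has $N$ points. Inputs lie in $\R^{G\times d_a}$ and outputs in $\R^{G\times d_u}$. We write $\|v\|_p$ for the $\ell_p$ norm of all entries and $\|v\|_{L^2}=N^{-1/2}\|v\|_2$.

\medskip\noindent\textbf{Fourier transform.}
Let $F$ be the unitary discrete Fourier transform on $G$, and let $K$ be any set of frequencies, possibly all of them. A \emph{symbol} is a vector $R\in\mathbb C^K$, extended by zero outside $K$. It acts on $v\in\R^G$ by
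\[
T_Rv=\operatorname{Re}F^{\dagger}(R\cdot Fv).
\]
The map $R\mapsto T_R$ is real-linear, and $\|T_Rv\|_2\le\|R\|_\infty\|v\|_2$. Taking the real part has no effect if $R$ is conjugate symmetric.

\medskip\noindent\textbf{CNN layer.}
A filter with $c$ taps is an operator $\sum_{o=1}^cW(o)S_o$, where the $S_o$ are fixed shifts with zero or periodic padding. We only use $\|S_ov\|_2\le\|v\|_2$. The case $c=1$ means $S_1=I$ and gives the standard FNO.

\begin{definition}[FNO]
An FNO with CNN layers and depth $D\ge1$ is the map $h$ given, channel by channel, by
\begin{align*}
v_{0,j}&=\sum_{l=1}^{d_a}P_{jl}a_l,\\
v_{t,j}&=\sigma\Big(\sum_{l=1}^{H}\Big[\sum_{o=1}^cW_{t,jl}(o)S_o+T_{R_{t,jl}}\Big]v_{t-1,l}\Big)\qquad(t=1,\dots,D),\\
h(a)_j&=\sum_{l=1}^HQ_{jl}v_{D,l}.
\end{align*}
In an FNO with FCN layers, the filters of layer $t$ are replaced by an arbitrary $NH\times NH$ matrix $A_t$ acting on $v_{t-1}$.
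\end{definition}

\begin{definition}[Loss]
The loss $\ell(y,u)$ takes values in $[0,c_\ell]$ and is $L_\ell$-Lipschitz in $y$ for the norm $\|\cdot\|_{L^2}$. For an i.i.d.\ sample $S=\{(a_i,u_i)\}_{i=1}^m$ from a distribution $\mathcal D$, put
\[
\LS(h)=\frac1m\sum_{i=1}^m\ell(h(a_i),u_i),\qquad \LD(h)=\E\,\ell(h(a),u).
\]
\end{definition}

The main example is $\ell(y,u)=\min\{\|y-u\|_{L^2},E\}^2$, with $c_\ell=E^2$ and $L_\ell=2E$. It is the squared loss whenever the errors are at most $E$.

\section{Generalization bound for FNOs}

We first define the capacity and the hypothesis classes. We then prove one lemma for the Fourier weights and one for the activation, and combine them to remove the layers one at a time.

\subsection{Mathematical Setup}

\begin{definition}[Rademacher complexity]
For inputs $a_1,\dots,a_m$ and independent uniform signs $\epsilon_{ixj}$, let
\[
\Rad(\mathcal H)=\frac1m\,\E\sup_{h\in\mathcal H}\sum_{i=1}^m\sum_{x\in G}\sum_{j=1}^{d_u}\epsilon_{ixj}\,h(a_i)_{xj}.
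\]
\end{definition}

\begin{definition}[The classes of Kim and Kang]
Fix positive constants $C_P,C_1,\dots,C_D,C_Q$. The classes $\mathcal H_{\rm CNN}$ and $\mathcal H_{\rm FCN}$ consist of the FNOs of the two kinds with $\|P\|_{p,q}\le C_P$, $\|Q\|_{p,\infty}\le C_Q$ and, respectively,
\[
c^{1/p^*}\|W_t\|_{p,q}+|K|^{1/p^*}\|R_t\|_{p,q}\le C_t,
\qquad
\|A_t\|_{p,q}+N^{-\nu}|K|^{1/p^*}\|R_t\|_{p,q}\le C_t .
\]
\end{definition}

\citet{KK} write $k_{max,1}\cdots k_{max,d}$ for the number of modes $|K|$. For $\|a_i\|_{p^*}\le B$, their Theorems 1 and 2 read
\begin{align*}
\Rad(\mathcal H_{\rm FCN})&\le U_{\rm FCN}:=L^D(NH)^{D\nu}H^{\nu}N^{1/p}d_u\,C_PC_1\cdots C_DC_Q\,B,\\
\Rad(\mathcal H_{\rm CNN})&\le U_{\rm CNN}:=L^DH^{(D+1)\nu}N^{1/p}d_u\,C_PC_1\cdots C_DC_Q\,B.
\end{align*}

\begin{definition}[Weight norms, capacity and hypothesis class]\label{def:class}
For $s\ge1$, define the norm of a symbol by
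\[
|R|_s=\max\{\|R\|_\infty,\ s^{-1/2}\|R\|_2\}.
\]
Given $s_1,\dots,s_D\ge1$, let $M_t$ be the nonnegative $H\times H$ matrix with entries
\[
(M_t)_{jl}=\|W_{t,jl}\|_1+|R_{t,jl}|_{s_t}.
\]
The class $\G$ consists of the FNOs with CNN layers such that
\[
\|P\|_{p,p^*}\le C_P,\qquad\|M_t\|_{p^*\to p^*}\le C_t\quad(t=1,\dots,D),\qquad\|Q\|_{p,\infty}\le C_Q .
\]
Its capacity is $\Gamma=L^DC_PC_1\cdots C_DC_Q$. The subclass in which all symbols are real is $\G_{\rm real}$.
\end{definition}

We call $s_t$ the effective number of modes, because $|R|_s=\|R\|_\infty$ as soon as $s\ge\|R\|_2^2/\|R\|_\infty^2$. This ratio is at most $|K|$, and it stays bounded as $K$ grows if the symbol is square summable.

We regard one channel on the whole sample as a vector in $V=\R^{m\times G}$. The operators $S_o$ and $T_R$ act on $V$ one sample at a time. Let $\mathbf a_l\in V$ be the $l$th channel of the inputs, and put
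\[
b=\big\|(\|\mathbf a_1\|_2,\dots,\|\mathbf a_{d_a}\|_2)\big\|_{p^*}.
\]
For $p\le2$ we have $b\le(\sum_i\|a_i\|_2^2)^{1/2}$. The architecture enters our bounds through
\begin{equation}\label{eq:Xi}
\Xi=\Xi_0+\tau\sum_{t=1}^Ds_t,\qquad \Xi_0=1+\kappa+D\log(2c+1)+D\Lambda .
\end{equation}
Here $\kappa=\min\{p^*,\,2\log(2d_a)\}$, and
\[
\tau=\begin{cases}\log(D+1)&\text{for }\G,\\ 1&\text{for }\G_{\rm real},\end{cases}
\qquad
\Lambda=\begin{cases}0&\text{if $\sigma$ is homogeneous},\\ \log\big(2+D\log(DH)\big)&\text{otherwise}.\end{cases}
\]

\subsection{Main Results}

Let $X$ be a nonempty bounded subset of a Euclidean space and let $g$ be a standard Gaussian vector in that space. For $\lambda>0$ put
\[
\Phi_\lambda(X)=\log\E\exp\Big(\lambda\sup_{f\in X}\ip gf\Big).
\]
This quantity is unchanged when $X$ is replaced by $-X$ or by its convex hull, and $e^{\Phi_\lambda}$ is subadditive under unions. Throughout, $\chi=\sqrt{1+1/D}$, so that $\chi^{2D}\le e$.

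The first lemma is a standard consequence of the Sudakov--Fernique inequality.

\begin{lemma}[Gaussian comparison]\label{lem:comp}
Let $(x_i)$ and $(y_i)$ be bounded families in two Euclidean spaces. Suppose that $\|x_i\|_2\le\|y_i\|_2$ and $\|x_i-x_j\|_2\le\|y_i-y_j\|_2$ for all $i,j$. Then $\Phi_\lambda(\{x_i\})\le\Phi_\lambda(\{y_i\})$. In particular, $\Phi_\lambda(X)$ is nondecreasing in $\lambda$, and it does not increase under a $1$-Lipschitz map that fixes the origin.
\end{lemma}

\begin{proof}
By separability and monotone convergence we may assume that the families are finite. The Sudakov--Fernique inequality \citep[Theorem 2.2.3]{AT07} states that $\E\max_iX_i\le\E\max_iY_i$ for Gaussian vectors with $\E X_i=\E Y_i$ and $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$. Apply it to $X_i=\ip g{x_i}$ and $Y_i=\ip{g'}{y_i}$, after appending the same constant $z\in\R$ to both vectors. This gives
\[
\E(\max_iX_i-z)_+\le\E(\max_iY_i-z)_+ .
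\]
Now integrate in $z$, using $e^{\lambda w}=\int_\R\lambda^2e^{\lambda z}(w-z)_+\,dz$.
\end{proof}

The next lemma removes the Fourier weights. As in PAC-Bayesian arguments, we use the Donsker--Varadhan inequality
\[
\E_\rho\psi\le\KL(\rho\|\pi)+\log\E_\pi e^{\psi}.
\]
It holds for probability measures $\rho\ll\pi$ and bounded $\psi$, by Jensen's inequality.

\begin{lemma}[Fourier weights]\label{lem:mult}
Let $X\subset V$ be nonempty and bounded, and let $\mathcal M_sX=\{T_Rf:|R|_s\le1,\ f\in X\}$. Then
\[
\Phi_\lambda(\mathcal M_sX)\le\Phi_{\chi\lambda}(X)+s\log(D+1).
\]
If only real symbols are allowed, the last term can be replaced by $s$.
\end{lemma}

\begin{proof}
For $|z|<1$, let $\rho_z$ be the probability measure on the unit circle whose density with respect to the uniform measure $\rho_0$ is the Poisson kernel $(1-|z|^2)/|1-\bar z\xi|^2$. The $\rho_z$-average of a function that is harmonic near the closed disc is its value at $z$. Applying this to $\xi$ and to $\log|1-\bar z\xi|^2$, we get
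\[
\E_{\rho_z}\xi=z,\qquad \KL(\rho_z\|\rho_0)=\log(1-|z|^2)-2\log(1-|z|^2)=-\log(1-|z|^2).
\]
Let $\pi=\rho_0^{\otimes K}$. For $|R|_s\le1$ let $\rho=\bigotimes_{k\in K}\rho_{R(k)/\chi}$. Then $T_R=\chi\,\E_{\xi\sim\rho}T_\xi$. The function $w\mapsto-\log(1-w/\chi^2)$ is convex on $[0,1]$, with values $0$ and $\log(D+1)$ at the endpoints. Hence
\[
\KL(\rho\|\pi)\le\log(D+1)\sum_k|R(k)|^2\le s\log(D+1).
\]
Put $Z(g,\xi)=\sup_{f\in X}\ip g{T_\xi f}$. For every $g$ and every $f\in X$,
\[
\lambda\ip g{T_Rf}\le\E_{\xi\sim\rho}\,\chi\lambda Z(g,\xi)\le s\log(D+1)+\log\E_{\xi\sim\pi}e^{\chi\lambda Z(g,\xi)} .
\]
The right side depends on neither $R$ nor $f$. We take the supremum, exponentiate and average over $g$ to obtain
\[
e^{\Phi_\lambda(\mathcal M_sX)}\le(D+1)^s\,\E_{\xi\sim\pi}e^{\Phi_{\chi\lambda}(T_\xi X)}\le(D+1)^se^{\Phi_{\chi\lambda}(X)} .
\]
The last step is Lemma~\ref{lem:comp}, since every $T_\xi$ is a linear contraction.

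For real symbols, let $\pi$ be uniform on $\{\pm1\}^K$ and let $\rho$ be the product measure with means $R(k)/\chi$. From $\log(1+w)\le w$, a sign with mean $z$ has divergence at most $z^2$ from a uniform sign. Thus $\KL(\rho\|\pi)\le s$, and the rest of the argument is unchanged.
\end{proof}

A non-homogeneous activation changes shape with the scale of its argument. As in \citet{NN26}, we therefore consider the rescaled functions
\[
\varphi_\theta(z)=\frac{\sigma(e^\theta z)}{Le^\theta},\qquad\theta\in\R .
\]
Each is $1$-Lipschitz and vanishes at zero.

\begin{lemma}[Activation]\label{lem:act}
Let $X\subset V$ be a nonempty subset of the ball of radius $b$ about the origin, and let $I$ be an interval of length $\log(DH)$. Then
\[
\Phi_\lambda\big(\{\varphi_\theta(f):\theta\in I,\ f\in X\}\big)\le\Phi_{\chi\lambda}(X)+\Lambda+\frac{4\lambda^2b^2}{D}.
\]
\end{lemma}

\begin{proof}
If $\sigma$ is homogeneous, then $\varphi_\theta=\sigma/L$ for all $\theta$ and Lemma~\ref{lem:comp} applies. In general, $\theta\mapsto\varphi_\theta(z)$ is locally Lipschitz, and its derivative has modulus at most $2|z|$ almost everywhere. For $f,f'\in X$ it follows that
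\begin{align*}
\|\varphi_\theta(f)-\varphi_{\theta'}(f')\|_2^2&\le\big(\|f-f'\|_2+2b|\theta-\theta'|\big)^2\\
&\le\chi^2\|f-f'\|_2^2+4b^2(D+1)|\theta-\theta'|^2 .
\end{align*}
Restrict $\theta$ to an interval $|\theta-\theta_0|\le1/D$. By Lemma~\ref{lem:comp}, we may replace the vectors $\varphi_\theta(f)$ by
\[
\big(\chi f,\ 2b\sqrt{D+1}\,(\theta-\theta_0)\big)\in V\times\R .
\]
For these vectors the supremum splits into two independent terms. A standard normal variable $g_0$ satisfies $\E e^{w|g_0|}\le2e^{w^2/2}$. So the value of $\Phi_\lambda$ for this interval is at most
\[
\Phi_{\chi\lambda}(X)+\log2+\frac{2\lambda^2b^2(D+1)}{D^2}\le\Phi_{\chi\lambda}(X)+\log2+\frac{4\lambda^2b^2}{D}.
\]
At most $1+\frac D2\log(DH)$ such intervals cover $I$. Subadditivity of $e^{\Phi_\lambda}$ finishes the proof.
\end{proof}

\begin{lemma}[Removing the layers]\label{lem:peel}
There is a bounded set $X\subset V$ with $X=-X$, depending only on the sample and the class $\G$, with the following properties.
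\begin{enumerate}
\item[(a)] For every network in $\G$, the channels of the last hidden layer on the sample have the form $v_{D,j}=\alpha_jf_j$, where $f_j\in X$, $\alpha_j\ge0$ and $\|\alpha\|_{p^*}\le e\Gamma/C_Q$.
\item[(b)] $\Phi_\lambda(X)\le\Xi+5e^2\lambda^2b^2$ for all $\lambda>0$.
\end{enumerate}
The same holds for $\G_{\rm real}$.
\end{lemma}

\begin{proof}
Put $\Gamma_t=(\chi^2L)^tC_PC_1\cdots C_t$ for $t\ge0$. For $t\ge1$ put $r_t=C_t\Gamma_{t-1}$ and $I_t=[\log r_t-\log(DH),\ \log r_t]$. Define
\begin{align*}
X_0&=\Big\{\sum_lw_l\mathbf a_l:\|w\|_p\le1\Big\},\\
Y_t&=\operatorname{conv}\Big(\mathcal M_{s_t}X_{t-1}\cup\bigcup_{o=1}^c\big(S_oX_{t-1}\cup-S_oX_{t-1}\big)\Big),\\
X_t&=\{\varphi_\theta(f):\theta\in I_t,\ f\in Y_t\},
\end{align*}
and let $X=X_D\cup-X_D$. For $\G_{\rm real}$ we use only real symbols in $\mathcal M_{s_t}$. All these sets contain $0$ and lie in the ball of radius $b$.

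(a) We show by induction that $v_{t,j}=\alpha_{t,j}f_{t,j}$ with $f_{t,j}\in X_t$, $\alpha_{t,j}\ge0$ and $\|\alpha_t\|_{p^*}\le\Gamma_t$. For $t=0$ take $\alpha_{0,j}=\|P_{j\cdot}\|_p$.

Assume the claim for $t-1$, and put $\beta=M_t\alpha_{t-1}$, so that $\|\beta\|_{p^*}\le r_t$. The argument of $\sigma$ in channel $j$ is a nonnegative combination of elements of $Y_t$ with total weight $\beta_j$. Let
\[
\beta_j'=\max\Big\{\beta_j,\ \frac{r_t}{DH}\Big\}.
\]
Since $Y_t$ is convex and contains $0$, that argument equals $\beta_j'y_j$ for some $y_j\in Y_t$. We have $\log\beta_j'\in I_t$ and
\[
\|\beta'\|_{p^*}\le r_t+\frac{H^{1/p^*}r_t}{DH}\le\chi^2r_t .
\]
Now $v_{t,j}=L\beta_j'\,\varphi_{\log\beta_j'}(y_j)$, so the claim holds with $\alpha_t=L\beta'$. Finally, $\Gamma_D\le e\Gamma/C_Q$.

(b) Lemmas~\ref{lem:comp} and~\ref{lem:mult} and subadditivity give
\[
\Phi_\lambda(Y_t)\le\Phi_{\chi\lambda}(X_{t-1})+\log(2c+e^{\tau s_t})\le\Phi_{\chi\lambda}(X_{t-1})+\log(2c+1)+\tau s_t .
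\]
Put $\lambda_t=\chi^{2(D-t)}\lambda\le e\lambda$. With Lemma~\ref{lem:act} we obtain
\begin{equation}\label{eq:rec}
\Phi_{\lambda_t}(X_t)\le\Phi_{\lambda_{t-1}}(X_{t-1})+\log(2c+1)+\tau s_t+\Lambda+\frac{4e^2\lambda^2b^2}{D}.
\end{equation}

It remains to treat $X_0$. The function
\[
Z_0(g)=\sup_{f\in X_0}\ip gf=\big\|(\ip g{\mathbf a_l})_l\big\|_{p^*}
\]
is $b$-Lipschitz. A standard normal variable has $L^{p^*}$ norm at most $\sqrt{p^*}$, so $\E Z_0\le b\sqrt{p^*}$. Also, $Z_0$ is at most $b$ times the largest modulus of $d_a$ standard normal variables, so $\E Z_0\le b\sqrt{2\log(2d_a)}$. Gaussian concentration for Lipschitz functions \citep[Theorem 5.5]{BLM13} gives
\[
\Phi_{\lambda_0}(X_0)\le\lambda_0\E Z_0+\frac{\lambda_0^2b^2}2\le\lambda_0b\sqrt\kappa+\frac{\lambda_0^2b^2}2\le\frac\kappa2+e^2\lambda^2b^2 .
\]
Sum \eqref{eq:rec} over $t$, and add $\log2$ for the union with $-X_D$.
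\end{proof}

\begin{theorem}[Main bound]\label{thm:main}
For every grid, every set of modes and every sample,
\[
\Rad(\G)\le\frac{42\,d_u\,\Gamma\,b\,\sqrt\Xi}{m}.
\]
In particular, if $p\le2$ and $\|a_i\|_2\le B$ for all $i$, then $\Rad(\G)\le42\,d_u\Gamma B\sqrt{\Xi/m}$. The same bounds hold for $\G_{\rm real}$, with $\tau=1$.
\end{theorem}

\begin{proof}
Let $Z(g)=\sup_{f\in X}\ip gf\ge0$, with $X$ from Lemma~\ref{lem:peel}. By Jensen's inequality and part (b),
\[
\E Z\le\inf_{\lambda>0}\Big(\frac\Xi\lambda+5e^2\lambda b^2\Big)=2e\sqrt5\,b\sqrt\Xi .
\]
A standard normal variable is a uniform sign times an independent modulus of mean $\sqrt{2/\pi}$. By Jensen's inequality, we may therefore replace the signs in $\Rad$ by independent standard Gaussian vectors $g_1,\dots,g_{d_u}\in V$, at the cost of a factor $\sqrt{\pi/2}$. By part (a), output channel $j$ satisfies
\[
\Big\langle g_j,\sum_lQ_{jl}v_{D,l}\Big\rangle\le\sum_l|Q_{jl}|\alpha_l\,Z(g_j)\le e\Gamma Z(g_j).
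\]
Hence $m\Rad(\G)\le\sqrt{\pi/2}\,d_u\,e\Gamma\,\E Z$. Finally, $2e^2\sqrt{5\pi/2}<42$.
\end{proof}

To see the effect of the new capacity, take $p=q=2$, ReLU, one channel, $W_t=0$, and symbols of modulus one on $K$. The Fourier layers contribute the factor $|K|^D$ to $U_{\rm CNN}$. In Theorem~\ref{thm:main} we may take $C_t=1$ and $s_t=|K|$, and they contribute $O(\sqrt{D|K|\log(D+1)})$.

We next return to the two classes of \citet{KK}.

\begin{corollary}[FNO with CNN layers]\label{cor:cnn}
Let $1\le p,q\le\infty$ and $\|a_i\|_{p^*}\le B$ for all $i$. With $s_1=\dots=s_D=1$ in \eqref{eq:Xi},
\[
\Rad(\mathcal H_{\rm CNN})\le\frac{42\sqrt\Xi}{(Nm)^{\mu}}\;U_{\rm CNN}.
\]
\end{corollary}

\begin{proof}
We have $\|W_{t,jl}\|_1\le c^{1/p^*}\|W_{t,jl}\|_p$ and $|R_{t,jl}|_1\le\|R_{t,jl}\|_1\le|K|^{1/p^*}\|R_{t,jl}\|_p$. Thus $\|M_t\|_{p,q}\le C_t$ on $\mathcal H_{\rm CNN}$. By \eqref{eq:norms}, $\mathcal H_{\rm CNN}$ is contained in the class $\G$ with constants $H^\nu C_P$, $H^\nu C_t$ and $C_Q$. For this class, $d_u\Gamma B=N^{-1/p}U_{\rm CNN}$. By Theorem~\ref{thm:main}, it suffices to show that
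\begin{equation}\label{eq:b}
b/m\le B\,N^{1/p}(Nm)^{-\mu}.
\end{equation}
If $p\le2$, Minkowski's and H\"older's inequalities give
\[
b^2\le\sum_{i,x}\|a_{i,x,\cdot}\|_{p^*}^2\le mN^{1-2/p^*}B^2 .
\]
If $p\ge2$, then $\|\mathbf a_l\|_2\le\|\mathbf a_l\|_{p^*}$, so $b\le m^{1/p^*}B$. In both cases this is \eqref{eq:b}.
\end{proof}

An FNO with FCN layers has no weight sharing. For homogeneous activations, the next result is close to the bounds of \citet{Ney15} and \citet{Gol18}.

\begin{theorem}[FNO with FCN layers]\label{thm:fcn}
Let $p<\infty$ and $\|a_i\|_{p^*}\le B$ for all $i$. Let $\Xi'$ be the quantity \eqref{eq:Xi} with $c=\tau=s_t=1$, and with $H$ and $d_a$ replaced by $NH$ and $Nd_a$. Then
\[
\Rad(\mathcal H_{\rm FCN})\le\frac{42\sqrt{\Xi'+p}}{m^{\mu}}\;U_{\rm FCN}.
\]
\end{theorem}

\begin{proof}
Let $J_t$ be the $NH\times NH$ matrix of the whole linear part of layer $t$. The Fourier term contributes at most $N^{-1}|K|^{1/p^*}\|R_{t,jl}\|_p$ in modulus to the entry in row $(x,j)$ and column $(z,l)$. Its $(p,p^*)$-norm is therefore at most $|K|^{1/p^*}\|R_t\|_{p,p^*}$. As in \citet{KK}, it follows that $\|J_t\|_{p,p^*}\le(NH)^\nu C_t$. By duality and \eqref{eq:norms}, also
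\[
\|J_1(I_N\otimes P)\|_{p,p^*}\le\|J_1\|_{p,p^*}\|P\|_{p^*\to p^*}\le(NH)^\nu C_1\,H^\nu C_P .
\]
View the hidden layers as those of an FNO on a one-point grid, with $Nd_a$ input channels, width $NH$ and no Fourier term. Its lifting is $J_1(I_N\otimes P)$ and its layer matrices are $I,J_2,\dots,J_D$. This network lies in a class $\G_{\rm real}$ whose capacity satisfies $d_u\Gamma B=N^{-1/p}U_{\rm FCN}$. On the one-point grid, \eqref{eq:b} gives $b/m\le Bm^{-\mu}$.

Take $X\subset\R^m$ from Lemma~\ref{lem:peel}. Put $Z_{xj}=\sup_{f\in X}\ip{g_{xj}}f$ for independent standard Gaussian vectors $g_{xj}\in\R^m$. By part (a) and two applications of H\"older's inequality,
\[
\sum_{x,j}\Big\langle g_{xj},\sum_lQ_{jl}v_{D,xl}\Big\rangle
\le\sum_{x,j}C_Q\|\alpha_{x\cdot}\|_{p^*}Z_{xj}
\le e\Gamma\sum_j\Big(\sum_xZ_{xj}^p\Big)^{1/p}.
\]
By part (b) and Markov's inequality, $\mathbb P\big(Z_{xj}^2>20e^2b^2(\Xi'+z)\big)\le e^{-z}$ for $z\ge0$. A standard exponential variable has $L^p$ norm at most $p$. Therefore
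\[
(\E Z_{xj}^p)^{1/p}\le(\E Z_{xj}^{2p})^{1/(2p)}\le2e\sqrt5\,b\sqrt{\Xi'+p}.
\]
Thus $\E(\sum_xZ_{xj}^p)^{1/p}\le2e\sqrt5\,N^{1/p}b\sqrt{\Xi'+p}$, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

To pass to the generalization error we use two known results. First, the vector contraction inequality of \citet[Corollary 4]{Mau16} states that
\[
\E\sup_h\sum_i\epsilon_i\psi_i(h(a_i))\le\sqrt2\,L_\psi\,\E\sup_h\sum_{i,x,j}\epsilon_{ixj}h(a_i)_{xj}
\]
if every $\psi_i$ is $L_\psi$-Lipschitz for $\|\cdot\|_2$. Second, the expectation of $\sup_h(\LD(h)-\LS(h))$ is at most twice the expected Rademacher complexity of the loss class. With probability at least $1-\delta$, the supremum exceeds its expectation by at most $c_\ell\sqrt{\log(1/\delta)/(2m)}$ \citep[Theorem 3.3 and its proof]{MRT18}.

From now on, $B$ is a number such that, almost surely under $\mathcal D$,
\begin{equation}\label{eq:input}
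d_a^{1/2-\mu}\,\|a\|_{L^2}\le B .
\end{equation}
For $p\le2$ this says only that $\|a\|_{L^2}\le B$.

\begin{theorem}[Generalization error]\label{thm:gen}
With probability at least $1-\delta$,
\[
\sup_{h\in\G}\big(\LD(h)-\LS(h)\big)\le120\,L_\ell\,d_u\Gamma B\sqrt{\frac\Xi m}+c_\ell\sqrt{\frac{\log(1/\delta)}{2m}}.
\]
The first term also bounds the expectation of the left side. The same holds for $\G_{\rm real}$.
\end{theorem}

\begin{proof}
By \eqref{eq:input}, $b\le d_a^{1/2-\mu}(\sum_i\|a_i\|_2^2)^{1/2}\le\sqrt{mN}\,B$. The loss is $L_\ell N^{-1/2}$-Lipschitz for $\|\cdot\|_2$. By Theorem~\ref{thm:main} and the two results above, the expectation is at most
\[
2\sqrt2\,L_\ell N^{-1/2}\cdot42\,d_u\Gamma\sqrt{mN}\,B\sqrt\Xi/m .
\]
The powers of $N$ cancel, and $84\sqrt2<120$.
\end{proof}

The norms and the effective numbers of modes may also be chosen after training.

\begin{corollary}[Posterior estimate]
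Let $\sigma$ be homogeneous. With probability at least $1-\delta$, the following holds for all FNOs $h$ with CNN layers of the given architecture and all positive integers $s_1,\dots,s_D$. With
\[
\gamma=\max\Big\{1,\ L^D\|P\|_{p,p^*}\|Q\|_{p,\infty}\prod_{t=1}^D\|M_t\|_{p^*\to p^*}\Big\},
\]
we have
\[
\LD(h)-\LS(h)\le240\,L_\ell\,d_u\gamma B\sqrt{\frac\Xi m}
+c_\ell\sqrt{\frac{\log(1/\delta)+\sum_ts_t+2\log(2+\log_2\gamma)}{2m}}.
\]
\end{corollary}

\begin{proof}
For each integer $n\ge1$ and each $(s_t)$, apply Theorem~\ref{thm:gen} to the class with $C_P=C_t=1$ and $\Gamma=2^n$. Use the failure probability $\delta\,2^{-\sum_ts_t}/(n(n+1))$. These probabilities sum to $\delta$. Given $h$, take the least $n\ge1$ with $\gamma\le2^n$, so that $2^n\le2\gamma$. By homogeneity, rescaling the layers places $h$ in the corresponding class.
\end{proof}

Square summability of the symbols can be weakened as well. For $2\le r\le\infty$ and $s\ge1$, let $\G^{(r)}$ be defined as in Definition~\ref{def:class}, but with
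\[
|R|_{s,r}=\max\{\|R\|_\infty,\ s^{-1/r}\|R\|_r\}
\]
in place of $|R|_{s_t}$. A symbol that decays like any negative power of $|k|$ has such a norm bounded independently of the cutoff, for some finite $r$.

\begin{corollary}[Slowly decaying symbols]\label{cor:lr}
Let $2\le r<\infty$ and $Dm\ge s$. With probability at least $1-\delta$, every $h\in\G^{(r)}$ satisfies
\[
\LD(h)-\LS(h)\le125\,L_\ell\,d_u\Gamma B\bigg[D\sqrt{\log(D+1)}\Big(\frac s{Dm}\Big)^{1/r}+\sqrt{\frac{\Xi_0}m}\bigg]+c_\ell\sqrt{\frac{\log(1/\delta)}{2m}}.
\]
\end{corollary}

\begin{proof}
Put $\eta=(s/(Dm))^{1/r}\le1$. Form $h'$ from $h$ by deleting, in each symbol $R$, the entries of modulus at most $\eta|R|_{s,r}$. The remaining symbol $R'$ satisfies $\|R'\|_2^2\le s\eta^{2-r}|R|_{s,r}^2$. Hence $h'\in\G$ with $s_t=s\eta^{2-r}=Dm\eta^2$.

Fix an input satisfying \eqref{eq:input}. Let $n_t,e_t\in\R^H$ list the $L^2$ norms of the channels of $v_t'$ and of $v_t-v_t'$. With the matrices $M_t$ of $h$, we have entrywise
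\[
n_t\le LM_tn_{t-1},\qquad e_t\le LM_te_{t-1}+\eta LM_tn_{t-1}.
\]
Since $e_0=0$ and $\|n_0\|_{p^*}\le C_PB$, it follows that $\|h(a)-h'(a)\|_{L^2}\le\sqrt{d_u}\,D\eta\,\Gamma B$. The generalization errors of $h$ and $h'$ therefore differ by at most $2L_\ell\sqrt{d_u}\,D\eta\,\Gamma B$. Apply Theorem~\ref{thm:gen} to the class containing $h'$, for which $\Xi=\Xi_0+D^2m\eta^2\log(D+1)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now test the estimates on explicit data. Throughout this section $c=d_u=1$. We use the following consequence of H\"older's inequality. If $Y$ is symmetric and $\E Y^4\le4(\E Y^2)^2$, then
\begin{equation}\label{eq:khin}
\E|Y|=2\,\E Y_+\ge\tfrac12(\E Y^2)^{1/2}.
\end{equation}
This applies to sums of independent uniform signs. It also applies to $Y=\sum_{i=1}^my_i\mathbf 1\{\omega_i=\omega\}$, where the $y_i$ are uniform signs, the $\omega_i$ are uniform on a set of at most $m$ points containing $\omega$, and all are independent. Indeed, in that case $\E Y^2\ge1$ and $\E Y^4\le\E Y^2+3(\E Y^2)^2$.

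We write $\theta=2\pi x_1/N_1$, identify an integer $k$ with the frequency $(k,0,\dots,0)$, and denote the grid average of $v$ by $\overline v$.

\medskip\noindent\textbf{Dependency on the sample size and the resolution.}
The factor $(Nm)^{-\mu}$ in Corollary~\ref{cor:cnn} cannot be improved. Without weight sharing, the gain in $N$ is lost.

\begin{proposition}
Let $\sigma$ be ReLU.
\begin{enumerate}
\item[(a)] Suppose that $p\le2$ or $d_a\ge m$. There is a sample with $\|a_i\|_{p^*}\le B$ for which $\Rad(\mathcal H_{\rm CNN})\ge\frac12(Nm)^{-\mu}U_{\rm CNN}$.
\item[(b)] Suppose that $p=q=2$. There is a sample with $\|a_i\|_2\le B$ for which $\Rad(\mathcal H_{\rm FCN})\ge\frac14m^{-1/2}U_{\rm FCN}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Use $H'=H$ channels if $\nu>0$, and $H'=1$ channel otherwise. Let $w\ge0$ with $\|w\|_p\le1$. On these channels, let every row of $P$ be $C_PH'^{-1/q}w$, every entry of $W_t$ be $C_tH'^{-1/p-1/q}$, and every entry of $Q$ be $\pm C_QH'^{-1/p}$ with a common sign. Set $R_t=0$. On nonnegative inputs,
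\[
h(a)=\pm\frac{U_{\rm CNN}}{N^{1/p}B}\sum_lw_la_l .
\]
For $p\le2$, let every $a_i$ equal the constant $BN^{-1/p^*}$ in the first channel and zero in the others. Take $w=(1,0,\dots,0)$, choose the sign of $\sum_{i,x}\epsilon_{ix}$, and apply \eqref{eq:khin}. For $p>2$, let $a_i$ equal $B$ at the grid point $0$ in channel $i$ and zero elsewhere. Take the plus sign and $w_i=m^{-1/p}\mathbf 1\{\epsilon_{i0}=1\}$.

(b) Use one channel, $P=C_P$, $Q=C_Q$ and $R_t=0$. Let $\delta_0$ be the indicator of the grid point $0$, and take $a_i=B\delta_0$. Put $A_t=C_t\delta_0\delta_0^\top$ for $t<D$ and $A_D=C_Dw\delta_0^\top$, where $w_x=N^{-1/2}\mathbf 1\{\sum_i\epsilon_{ix}>0\}$. Apply \eqref{eq:khin} at each $x$.
\end{proof}

\noindent\textbf{Dependency on the depth and the number of modes.}
The next construction stores a number of bits proportional to $s$ in every layer, and reads them from the mean of the output with a constant margin. It uses one channel and has capacity one.

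\begin{theorem}\label{thm:lower}
For every integer $\varrho\ge1$ there is $c_\varrho>0$ with the following property. Let $\sigma$ be ReLU, $d_a=1$, $C_P=C_t=C_Q=1$ and $s_t=s$, where
\[
s\ge9(\varrho+1)D^{1/\varrho},\qquad m\ge Ds,\qquad N_1\ge2s,\qquad K\supset\{k:|k|<s\}.
\]
\begin{enumerate}
\item[(a)] There is a sample with $\|a_i\|_2\le1$ for which $\Rad(\G_{\rm real})\ge c_\varrho\sqrt{Ds/m}$.
\item[(b)] There is a distribution with $\|a\|_{L^2}\le1$ and $\|u\|_{L^2}\le1$ for which the squared loss satisfies
\[
\E\sup_{h\in\G_{\rm real}}\big(\LD(h)-\LS(h)\big)\ge c_\varrho\sqrt{Ds/m}.
\]
\end{enumerate}
\end{theorem}

In this setting all errors are at most $2$, and $\Xi=O(\tau Ds)$. By Theorems~\ref{thm:main} and~\ref{thm:gen}, the worst case of both quantities has exact order $\sqrt{Ds/m}$ for $\G_{\rm real}$. For $\G$, the upper and lower bounds differ by a factor of order $\sqrt{\log(D+1)}$.

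\begin{proof}
\emph{The inputs.}
Put $n=\lfloor(s-1)/(4(\varrho+1))\rfloor\ge1$ and $J=(\varrho+1)n$. Then $4J+1\le s\le9(\varrho+1)n$, so $D\le n^\varrho$. Split the odd numbers $1,3,\dots,2J-1$ into sets $I_0,\dots,I_\varrho$ of size $n$. For each such odd $k$ define
\[
\psi_k^{\pm}=-\cos k\theta\pm\cos2k\theta .
\]
Both functions have mean zero. Moreover, $\psi_k^+=2\cos^2k\theta-\cos k\theta-1\ge-9/8$ and $\psi_k^-\ge-2$.

Choose distinct sets $E_1,\dots,E_D$, each consisting of one element from each of $I_1,\dots,I_\varrho$. Let $\Omega=\{1,\dots,D\}\times I_0$. For $\omega=(t,k)\in\Omega$ put
\[
E_\omega=E_t\cup\{k\},\qquad a_\omega=z_0+\sum_{k'\in E_\omega}\psi_{k'}^+,\qquad z_0=2\varrho+\frac98 .
\]
Then $|a_\omega|\le4(\varrho+1)$ everywhere.

\emph{The networks.}
Given $\Omega'\subset\Omega$, put $O_0=\emptyset$ and $O_t=E_t\cup\{k:(t,k)\in\Omega'\}$. The $4J+1$ frequencies $0,\pm k,\pm2k$, with $k$ odd and $1\le k<2J$, lie in $K$ and are distinct modulo $N_1$. Let $\zeta_t$ be the symbol that equals $-1$ at $\pm2k$ for $k\in O_t$, equals $1$ at the rest of these frequencies, and vanishes elsewhere. Let $h_{\Omega'}$ be the one-channel network with $P=Q=1$, $W_t=0$ and $R_t=\zeta_t\zeta_{t-1}$. Its symbols are real and even with $|R_t|_s=1$, so $h_{\Omega'}\in\G_{\rm real}$.

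We claim that, with $\Delta=\frac12(12(\varrho+1))^{-\varrho-1}$,
\begin{equation}\label{eq:shatter}
\overline{h_{\Omega'}(a_\omega)}=z_0\quad\text{if }\omega\notin\Omega',\qquad
\overline{h_{\Omega'}(a_\omega)}\ge z_0+\Delta\quad\text{if }\omega\in\Omega'.
\end{equation}
The operator $T_{\zeta_j}$ changes $\psi_k^+$ into $\psi_k^-$ for $k\in O_j$ and leaves the other terms of $a_\omega$ unchanged. Unless $E_\omega\subset O_j$, we therefore have
\[
T_{\zeta_j}a_\omega\ge z_0-2\varrho-\frac98=0 .
\]
For $\omega=(t,k)$, the inclusion $E_\omega\subset O_j$ holds exactly when $j=t$ and $\omega\in\Omega'$. Until it holds, ReLU acts as the identity, and induction gives $v_j=T_{\zeta_j}a_\omega$. This proves the first part of \eqref{eq:shatter}.

If $\omega\in\Omega'$, the argument of ReLU in layer $t$ is $z=z_0+\sum_{k'\in E_\omega}\psi_{k'}^-$, which has mean $z_0$. Put $\delta=\pi/(6(\varrho+1))$. At a grid point where every $k'\theta$ with $k'\in E_\omega$ is within $\delta$ of $2\pi\mathbb Z$,
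\[
z\le z_0+(\varrho+1)\Big(-2+\frac52\delta^2\Big)=-\frac78+\frac{5\pi^2}{72(\varrho+1)}\le-\frac12 .
\]
Such points form a fraction at least $(12(\varrho+1))^{-\varrho-1}$ of the grid. To see this, divide $(\R/2\pi\mathbb Z)^{\varrho+1}$ into cubes of side $\delta$. One cube contains $(k'\theta)_{k'\in E_\omega}$ for at least that fraction of the values of $x_1$, and we subtract one of these values from all of them. Hence $\overline{v_t}\ge z_0+\Delta$. Later multipliers preserve the mean because $R_j(0)=1$, and ReLU cannot decrease it. This proves \eqref{eq:shatter}.

\emph{Proof of (a).}
Let the sample contain $m_0=\lfloor m/(Dn)\rfloor\ge m/(2Dn)$ copies of each $a_\omega/(4(\varrho+1)\sqrt N)$, and zeros otherwise. Let $Y_\omega$ be the sum of the $m_0N$ signs attached to the copies of $a_\omega$. Choose $\Omega'=\{\omega:Y_\omega>0\}$. Given all the sums, each of these signs has conditional mean $Y_\omega/(m_0N)$. By homogeneity, \eqref{eq:shatter}, $\E Y_\omega=0$ and \eqref{eq:khin},
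\[
m\Rad(\G_{\rm real})\ge\frac{\E\sum_\omega Y_\omega\,\overline{h_{\Omega'}(a_\omega)}}{4(\varrho+1)\sqrt N}
\ge\frac{\Delta\sum_\omega\E(Y_\omega)_+}{4(\varrho+1)\sqrt N}
\ge\frac{\Delta\,Dn\sqrt{m_0}}{16(\varrho+1)} .
\]
Since $n\ge s/(9(\varrho+1))$, this proves (a).

\emph{Proof of (b).}
Let $\omega$ be uniform on $\Omega$, let $a=a_\omega/(4(\varrho+1))$, and let $u$ be the constant function equal to an independent uniform sign $y$. For every $h$,
\[
\LD(h)-\LS(h)=\Big(\E_a\|h(a)\|_{L^2}^2-\frac1m\sum_i\|h(a_i)\|_{L^2}^2\Big)+\frac2m\sum_iy_i\,\overline{h(a_i)} .
\]
Put $Y_\omega=\sum_iy_i\mathbf 1\{\omega_i=\omega\}$. Include $\omega$ in $\Omega'$ if $Y_\omega>0$, exclude it if $Y_\omega<0$, and toss an independent fair coin if $Y_\omega=0$. Given the inputs, $\Omega'$ is a uniformly random subset of $\Omega$. It is thus independent of the inputs, and for $h=h_{\Omega'}$ the bracket has expectation zero. By \eqref{eq:shatter} and \eqref{eq:khin}, the last term has expectation at least
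\[
\frac{\Delta}{2(\varrho+1)m}\sum_\omega\E(Y_\omega)_+\ge\frac{\Delta}{8(\varrho+1)}\sqrt{\frac{Dn}m}.\qedhere
\]
\end{proof}

\noindent\textbf{Dependency on the width.}
For non-homogeneous activations, Theorem~\ref{thm:main} grows like $\sqrt{\log\log H}$. This growth does occur.

\begin{proposition}
There is a $3$-Lipschitz activation with $\sigma(0)=0$ such that the following holds. Let $p=q=2$, $D=d_a=1$ and $C_P=C_1=C_Q=1$. For every integer $J\ge1$, every $H\ge4^{4^J}$ and every $N\ge4^{J+1}$, there is a nonzero sample with
\[
\Rad(\G)\ge\Rad(\mathcal H_{\rm CNN})\ge\frac{b\sqrt J}{2m}.
\]
\end{proposition}

\begin{proof}
Let $\beta_1,\beta_2,\dots$ be the concatenation of all $\pm1$ words, in order of increasing length. The words of length at most $J$ occupy at most $J2^{J+1}\le4^J$ places. So every word of length $J$ equals $(\beta_{n+1},\dots,\beta_{n+J})$ for some $0\le n\le4^J$. Put $\sigma(2^{-j})=\beta_j2^{-j}$ for $j\ge1$, and interpolate linearly. Let $\sigma$ vanish on $(-\infty,0]$ and be constant on $[1/2,\infty)$. This function is $3$-Lipschitz.

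Take disjoint sets $G_1,\dots,G_J\subset G$ with $|G_j|=4^j$. Let every $a_i$ equal $2^{-j}$ on $G_j$ and zero elsewhere, so that $b=\sqrt{mJ}$. Let $P$ copy the input to the first channel, and set $R_1=0$. Let $W_1$ send this channel to $4^n$ channels with weights $2^{-n}$, and let $Q$ sum them with weights $2^{-n}$. This network lies in $\mathcal H_{\rm CNN}\subset\G$. It computes $2^n\sigma(2^{-n}a)$, which equals $\beta_{n+j}2^{-j}$ on $G_j$. All sign patterns occur as $n$ varies, so \eqref{eq:khin} gives
\[
m\Rad(\mathcal H_{\rm CNN})\ge\sum_{j=1}^J2^{-j}\,\E\Big|\sum_i\sum_{x\in G_j}\epsilon_{ix}\Big|\ge\frac{J\sqrt m}2 .\qedhere
\]
\end{proof}

\noindent\textbf{Dependency on the decay of the symbols.}
The exponent in Corollary~\ref{cor:lr} is optimal. Thus $r=2$ is the largest exponent that gives the rate $m^{-1/2}$ uniformly in the cutoff, and for $r=\infty$ there is no such rate at all.

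\begin{proposition}
Let $2\le r\le\infty$ and $s\ge3$. Let $\sigma$ be ReLU, $D=d_a=1$ and $C_P=C_1=C_Q=1$. Suppose that $N_1>2m$ and $K\supset\{k:|k|\le m\}$. There is a distribution with $\|a\|_{L^2}\le1$ and $\|u\|_{L^2}\le1$ for which the squared loss satisfies
\[
\E\sup_{h\in\G^{(r)}}\big(\LD(h)-\LS(h)\big)\ge\tfrac14m^{-1/r}.
\]
\end{proposition}

\begin{proof}
Let $k$ be uniform on $\{1,\dots,m\}$ and let $y$ be an independent uniform sign. Put $a=(1+\cos k\theta)/2$ and $u=y\cos k\theta$. For signs $\zeta_1,\dots,\zeta_m$, take one channel, $P=Q=1$ and $W_1=0$. Let $R(0)=1$, let $R(\pm k)=\zeta_km^{-1/r}$ for $1\le k\le m$, and let $R$ vanish elsewhere. Then $|R|_{s,r}=1$ and
\[
h(a)=\tfrac12\big(1+\zeta_km^{-1/r}\cos k\theta\big).
\]
The norms of $h(a)$ and $u$ do not depend on $k$ or $y$. Hence
\[
\LD(h)-\LS(h)=\frac{m^{-1/r}}{2m}\sum_{k=1}^m\zeta_k\sum_{i=1}^my_i\mathbf 1\{k_i=k\}.
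\]
Choose $\zeta_k$ to be the sign of the inner sum, and apply \eqref{eq:khin}.
\end{proof}

\section{Conclusion}

We showed that norm-constrained FNOs with pointwise or convolutional layers generalize at the rate $m^{-1/2}$, uniformly in the grid and the frequency cutoff. For homogeneous activations the bound is also uniform in the width. Fourier weights play two separate roles: their largest modulus enters the product over layers, and their effective number of modes enters a sum. For ReLU and real symbols, the resulting order $\sqrt{Ds/m}$ is exact in the range of Theorem~\ref{thm:lower}.

Some questions are not settled here. We do not know whether the factor $\sqrt{\log(D+1)}$ is needed for complex symbols. Our lower bound in the depth requires $s$ to grow like a power of $D$, so it does not show that the depth factor in Corollary~\ref{cor:cnn} is necessary. Finally, the matrices $M_t$ ignore cancellations between channels. Bounds that use the true operator norm of each layer, and pay for the size of the network, can therefore be smaller for particular weights.

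\end{document}
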